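# The Inertial Fictitious Play Algorithm Is Turing Complete in Zero-Sum Games: Undecidability of Strong Convergence and of Karlin's Rate, with Some Applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** Phairatchatniyom et al. (Mathematics 2019) proposed computing Nash equilibria by an inertial viscosity iteration of the multi-valued best-response mapping, assumed to be quasi-nonexpansive. We drop this assumption and consider symmetric zero-sum games with integer payoffs. Our iteration gives equal weight to all past responses. It has a fixed rational inertial parameter $\theta\ge 0$ and an optional vanishing anchor at the uniform strategy; for $\theta=0$ and no anchor it is fictitious play. For each such $\theta$, we prove that it simulates every counter machine, along trajectories on which the best response is always unique. Its cluster sets reproduce those of the letter frequencies of arbitrary computable words. Hence strong convergence is a $\Pi^0_3$-complete property of the game, and the limit can be a noncomputable equilibrium. Without the anchor, it is also undecidable whether the gap decays at Karlin's rate $O(n^{-1/2})$.

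**Keywords:** multi-valued mapping; inertial algorithm; fictitious play; Nash equilibrium; variational inequality problem; undecidability

**MSC:** 47J25; 47H04; 91A26; 03D35

## 1. Introduction

Let $A$ be a skew-symmetric $m\times m$ matrix and let $\Delta$ be the probability simplex of $\mathbb R^m$. The *Nash equilibrium problem* **(NEP)** for the symmetric zero-sum game $A$ reads:

$$\text{Find } x^*\in\Delta \text{ with } Ax^*\le 0. \tag{1}$$

Let $Tx=\operatorname{arg\,max}_{v\in\Delta}\langle v,Ax\rangle$ be the multi-valued *best-response mapping*. Since $\langle x,Ax\rangle=0$, the problem **(NEP)** coincides with the *fixed point problem* **(FPP)**:

$$\text{Find } x^*\in\Delta \text{ with } x^*\in Tx^*. \tag{2}$$

Its solution set $F(T)$ is the zero set of the *gap* $g(x)=\max_i (Ax)_i\ge 0$.

In 2019, extending a method of Shehu and Agbebaku [2], Phairatchatniyom et al. [1] studied the inertial viscosity algorithm

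$$\begin{cases} y_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=\alpha_nf_n(x_n)+\beta_nx_n+\delta_n\big(\xi v_n+(1-\xi)U_ny_n\big),\quad v_n\in Tx_n,\end{cases} \tag{3}$$

where the $f_n$ are contractions and $U_n$ is a resolvent step for a split inclusion problem. They stated strong convergence to a Nash equilibrium when the best-response mapping is quasi-nonexpansive and demiclosed. This hypothesis already fails for rock–paper–scissors: there $Tx^*=\Delta$, whereas $Tx$ is a vertex at points arbitrarily near $x^*$. One would therefore like to know for which games an iteration of the best-response mapping converges, what its limit is, and how fast it is.

The oldest such iteration is Brown's *fictitious play* [3]:

$$x_{n+1}=\frac{n}{n+1}x_n+\frac1{n+1}v_n,\qquad v_n\in Tx_n. \tag{4}$$

Robinson [4] proved that $g(x_n)\to0$, Shapiro [5] extracted a polynomial rate, and Karlin [6] conjectured that $g(x_n)=O(n^{-1/2})$. Daskalakis and Pan [7] refuted the conjecture for adversarial tie-breaking, while Abernethy et al. [8] proved it for diagonal games with lexicographic tie-breaking. Recently, Wang [9] found a counterexample without ties, and Abernethy et al. [10] obtained arbitrarily slow polynomial rates. Moon [11] gave zero-sum games in which the iterates have no limit. Lazarsfeld et al. [12] showed that an inertial version, called optimistic fictitious play, has gap $O(1/n)$ in $2\times2$ games with a unique interior equilibrium.

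These results treat particular games or classes of games. We show that no effective classification of all games exists, with or without inertia.

Fix a rational number $\theta\ge0$ and let $u$ be the barycenter of $\Delta$. A *schedule* is a sequence $0=w_0=w_1\le w_2\le\cdots$ with $w_{n+1}-w_n\to0$. Put $S_n=n+w_n$. Starting from $x_0=x_1=v_0=e_1$, we consider

$$\begin{cases} y_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=\alpha_nu+\beta_nx_n+\delta_nv_n,\quad v_n\in Ty_n,\end{cases} \tag{5}$$

for $n\ge1$, where

$$\alpha_n=\frac{w_{n+1}-w_n}{S_{n+1}},\quad \beta_n=\frac{S_n}{S_{n+1}},\quad \delta_n=\frac1{S_{n+1}},\quad \theta_n=\frac{\theta S_{n-1}}{S_n+\theta(S_n-S_{n-1})}\to\theta .$$

Schedules with $\sum\alpha_n=\infty$ are allowed. For $w_n\equiv0$, the case $\theta=0$ is (4) and the case $\theta=1$ is optimistic fictitious play. In contrast with (3), there is no split constraint, the response is taken at $y_n$, and $\delta_n\to0$. The last change is necessary if pure responses are to produce a mixed limit.

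In this paper, we prove the following for integer matrices on which (5) never meets a tie.

- The algorithm simulates every counter machine (Theorem 1 with Lemmas 3 and 6).
- It realizes the cluster set of the letter frequencies of every computable word (Theorem 2). This determines the logical complexity of strong convergence and the numbers that can be read off its limits (Corollary 1).
- For $w_n\equiv0$, it is undecidable whether Karlin's rate holds (Theorem 3).

The undecidability results hold for matrices of one fixed size.

The closest earlier result that we know is that of Andrade et al. [13], who proved Turing completeness of the continuous-time replicator dynamics in general matrix games. Our games are zero-sum, so an equilibrium can be found by linear programming and (4) always approaches $F(T)$. Noncomputability phenomena for nonexpansive iterations were studied by Neumann [14]; there the input is a computable mapping, whereas here it is a finite matrix.

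We borrow three ideas. Computations are made reversible by recording their history, following Bennett [15] and Morita [16]. Counters are stored as differences between clocks, as in the theory of hybrid automata [17]. Initial scores are produced by auxiliary strategies, as in [9].

## 2. Preliminaries

We write $[\mathcal P]\in\{0,1\}$ for the truth value of a statement $\mathcal P$, and $\operatorname{Cl}(x_n)$ for the set of cluster points of $\{x_n\}$. The notation $a_n\asymp b_n$ means that $a_n/b_n$ eventually lies between two positive constants.

Put $X_n=v_0+\dots+v_{n-1}$ and $w_n'=w_n+\theta(w_n-w_{n-1})\ge0$. Induction in (5) gives

$$x_n=\frac{X_n+w_nu}{S_n},\qquad y_n=\frac{X_n+\theta v_{n-1}+w_n'u}{S_n+\theta(S_n-S_{n-1})}. \tag{6}$$

**Definition 1.** An integer skew-symmetric matrix is *$\theta$-regular* if, for every schedule, each set $Ty_n$ $(n\ge1)$ in (5) is a singleton, and the sequence $\{v_n\}$ does not depend on the schedule.

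**Definition 2.** Let $I$ be a finite set, $B$ an integer skew-symmetric $I\times I$ matrix and $b\in\mathbb Z^I$. We call $(I,B,b)$ a *strict play* if the maximizer is unique at every step of the recursion

$$s_0=b,\qquad i_t=\operatorname*{arg\,max}_{i\in I}s_t(i),\qquad s_{t+1}=s_t+Be_{i_t}.$$

Its *energy* is $E_t=\max_i s_t(i)$, and its *frequency vector* is $\mu_t=\frac1t\sum_{k<t}e_{i_k}$. A *switch* is an index $t$ with $i_{t+1}\ne i_t$. The energy has bounded increments, and it is nondecreasing because $B(i,i)=0$.

**Definition 3.** A *machine* with $r$ counters consists of a finite set $Q$ of states, a mapping $d:Q\to\{-1,0,1\}^r$, and partial mappings $\pi_\sigma:Q\to Q$ for $\sigma\in\{0,1\}^r$. A *run* is an infinite sequence $(q_k,c_k)$ in $Q\times\mathbb Z_{\ge0}^r$ with

$$q_{k+1}=\pi_{\sigma(c_k)}(q_k),\qquad c_{k+1}=c_k+d(q_{k+1}),\qquad\text{where }\sigma(c)_j=[c(j)>0].$$

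The machine is *reversible* if every $\pi_\sigma$ is injective. In that case we extend each $\pi_\sigma$ to a permutation of $Q$.

**Definition 4.** A bounded sequence $\{\rho_k\}$ is *slowly varying* if $\max_{\varepsilon k\le l\le k}\|\rho_l-\rho_k\|\to0$ for every $\varepsilon\in(0,1)$.

For such a sequence, splitting the sums at $\varepsilon k$ shows that

$$\frac1k\sum_{l\le k}\rho_l-\rho_k\to0,\qquad \frac2{k^2}\sum_{l\le k}l\rho_l-\rho_k\to0. \tag{7}$$

For an infinite word $\mathbf a=a_1a_2\cdots$ over $\{1,\dots,\ell\}$, let $K(\mathbf a)\subset\mathbb R^\ell$ be the cluster set of its letter frequencies $\frac1k\sum_{l\le k}e_{a_l}$.

The first lemma is used only for the statements about Karlin's rate.

**Lemma 1** ([9]). *There is a rational skew-symmetric $10\times10$ matrix on which fictitious play, started from the first strategy, meets no further tie and has gap $\Omega(t^{-1/3})$. After clearing denominators, this gives a strict play with energy $\Omega(t^{2/3})$.*

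The next lemma is the universality of counter machines, in the two forms that we need.

**Lemma 2** ([18]). *In both statements, the code of a program is supplied as the initial value of a counter.*

1. *There is a machine with a state $q^\dagger$ that is entered exactly once if the program halts, and never otherwise.*
2. *For each $\ell$ there is a machine with distinguished counters $N_1,\dots,N_\ell$, initially equal to $1$, with the following property. If the program computes an infinite word $\mathbf a$, then these counters never decrease, and they are incremented one at a time in the order $N_{a_1},N_{a_2},\dots$.*

The following lemma is a version of the construction in [15,16]. We include a proof because we need its timing.

**Lemma 3.** *Every machine is simulated by a reversible machine with additional states and two additional counters. The new run enters the old states in the same order and changes the old counters only on entering them. If it performs the $k$th old step at time $\tau_k$, then $\tau_{k+1}\ge\frac{13}{12}\tau_k$.*

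**Proof.** We may assume that $Q=\{0,\dots,p-1\}$ with $p\ge2$. Add counters $h,h'$ with initial values $2,0$, and states $D_q$ and $R_{q,l}$ for $q,l\in Q$. Entering $D_q$ moves one unit from $h$ to $h'$. Entering $R_{q,l}$ increments $h$, and also decrements $h'$ if $l=p-1$. With $\sigma$ denoting the sign pattern of the old counters, the transitions are

$$\begin{array}{llll} q\to D_q & \text{if } h'=0, & \quad D_q\to D_q & \text{if } h,h'>0,\\ D_q\to R_{\pi_\sigma(q),q} & \text{if } h=0, & \quad R_{q,l}\to R_{q,l+1} & \text{if } h>0,\ l<p-1,\\ R_{q,p-1}\to q & \text{if } h'=0, & \quad R_{q,p-1}\to R_{q,0} & \text{if } h,h'>0.\end{array}$$

At each state, the conditions on the outgoing transitions are mutually exclusive, and so are those on the incoming transitions. Thus the machine is reversible.

An old step from $q$ replaces $(h,h')=(h_k,0)$ by $(h_{k+1},0)$, where $h_{k+1}=ph_k-q$, and takes $h_k+h_{k+1}+1$ new steps. Since $h_{k+1}-1\ge2(h_k-1)$, we have $h_l\le2^{1+l-k}h_k$ for $l\le k$. Hence $\tau_k\le3\sum_{l=1}^kh_l\le12h_k\le12(\tau_{k+1}-\tau_k)$. □

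**Lemma 4.** *For each $\ell$ there is a reversible machine with the following property. From a program for an infinite word $\mathbf a$ over $\ell$ letters, one can compute an initial configuration for which $c_k/k$ is slowly varying and $\operatorname{Cl}(c_k/k)=K(\mathbf a)\times\{0\}$.*

**Proof.** Apply Lemma 3 to the machine of Lemma 2(2), and call the result the *worker*. Add counters $O_1,\dots,O_\ell$, listed first, and a counter $h''$, all initially zero. Before each step of the worker, and for $j=1,\dots,\ell$ in turn, move the content of $N_j$ to $h''$ and back, one unit at a time. Increment $O_j$ at each of these $2N_j$ steps.

For each worker state and each $j$, this uses two new states, each with a loop under the condition $N_j,h''>0$. The first is entered when $h''=0$ and passes to the second when $N_j=0$. The second is left when $h''=0$, and for $j=\ell$ it is left according to the worker's transition. The machine therefore remains reversible.

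Write $N=(N_1,\dots,N_\ell)$ and $|N|=\sum_jN_j$. An *epoch*, consisting of these transfers and one worker step, takes $2|N|+1$ steps and adds $2N$ to $O$. The lengths of the epochs are nondecreasing and tend to infinity. So, if time $k$ lies in epoch $j(k)$, then $j(k)=o(k)$, and every counter other than $O_1,\dots,O_\ell$ is $O(j(k))$.

Let $\rho_k$ be the value of $N/|N|$ at the start of epoch $j(k)$. Then $\operatorname{Cl}(\rho_k)=K(\mathbf a)$, and the jumps of $\rho_k$ tend to zero. By Lemma 3 and the monotonicity of the epoch lengths, consecutive jump times have ratio at least $13/12$. Thus the number of jumps in $[\varepsilon k,k]$ is bounded for each $\varepsilon$, and $\rho_k$ is slowly varying.

At time $k$, the vector of counters $(O_1,\dots,O_\ell)$ equals $\sum_{l\le k}\rho_l$ up to an error $O(j(k))$. By (7), $c_k/k-(\rho_k,0)\to0$. □

Our basic component is a variant of the familiar outward spiral of fictitious play in matching pennies. Put

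$$V=\{-2,-1,0,1,2\}^2,\qquad J(z_1,z_2)=(-z_2,z_1),\qquad \varphi(v,z)=\langle v,z\rangle-\|v\|^2,$$

and define

$$\zeta_0=(4,-2),\qquad \nu_t=\operatorname*{arg\,max}_{v\in V}\varphi(v,\zeta_t),\qquad \zeta_{t+1}=\zeta_t+J\nu_t .$$

We call $\gamma_1=(2,-1)$, $\gamma_2=(2,0)$, $\gamma_3=(2,1)$ the *gate directions*. We also put $\nu^\pm=(2,\pm2)$, $G_k=8k^2+14k$ and $D(t)=\min_{k\ge0}|t-G_k|$.

**Lemma 5.** *The maximizer $\nu_t$ is always unique, $\varphi(\nu_t,\zeta_t)\asymp\sqrt t$, and the following hold.*

1. *The interval $[G_k,G_{k+1})$ consists of four blocks $l=0,1,2,3$. In block $l$, the directions are $J^l\gamma_1,J^l\gamma_2,J^l\gamma_3$, followed by $4k+l+1$ copies of $J^l\nu^+$.*
2. *We have $\langle\nu^+,\zeta_t\rangle-\langle\nu^-,\zeta_{t'}\rangle=4$ whenever $G_k+3\le t\le G_k+4k+4$ and $G_k-4k\le t'\le G_k$.*
3. *If $\gamma\ne\nu_t$ is a gate direction, then $\varphi(\nu_t,\zeta_t)-\varphi(\gamma,\zeta_t)\ge(1+D(t))/21$.*

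**Proof.** The maximization selects, in each coordinate, the point of $\{-2,\dots,2\}$ nearest to $z_i/2$. This point is unique if $z_i$ is even or $|z_i|\ge4$. Starting at $(2a,-2)$ with an integer $a\ge2$, the directions $\gamma_1,\gamma_2,\gamma_3$ give

$$(2a,-2)\to(2a+1,0)\to(2a+1,2)\to(2a,4).$$

Then $a-1$ steps with direction $\nu^+$ lead to $(2,2a+2)=J(2a+2,-2)$. The rule commutes with $J$, so the pattern repeats with $a+1$ in place of $a$. This proves uniqueness, the growth estimate and (1), with $a=4k+2$ at time $G_k$.

In (2), the two inner products are constant on the stated ranges, since $J^3\nu^+=\nu^-$ and $\langle v,Jv\rangle=0$. Their values are $4a+8$ and $4a+4$.

For (3), write $\zeta_t=(z_1,z_2)$. The difference is a positive integer, and it is at least $2(|z_1|-z_1)+|z_2|-8$. If $z_1\ge4$, then $|z_2|=2|t-G_k-1|$ for some $k$, so the difference is at least $2D(t)-10$. If $z_1<4$ and $G_k\le t<G_{k+1}$, it is at least $\|\zeta_t\|_1-12\ge8k-7$, while $D(t)\le8k+11$. In both cases it is at least $\max\{1,D(t)-19\}\ge(1+D(t))/21$. □

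The last lemma transfers any strict play to the algorithm (5).

**Lemma 6.** *From a rational $\theta\ge0$ and a strict play $(I,B,b)$, one can compute a $\theta$-regular matrix $A$, whose size depends only on $\theta$ and $|I|$, and an integer matrix $P$ such that:*

1. *$Pv_{t+2}=e_{i_t}$ for all $t\ge0$;*
2. *if $w_n\equiv0$, then $n\,g(x_n)=cE_n+O(1)$ for a constant $c>0$;*
3. *if there are $o(t)$ switches up to time $t$, then $x_n-R\mu_n\to0$ for every schedule, where $R$ is a fixed linear right inverse of $P$.*

**Proof.** **Step 1.** We construct a finite set $\mathcal F$, a skew-symmetric matrix $B'$, a vector $b'$ and elements $f_{-1},f_0,\dots$ of $\mathcal F$ such that $f_t$ is the unique maximizer of

$$b'(f)+\sum_{0\le k<t}B'(f,f_k)+\theta B'(f,f_{t-1}), \tag{8}$$

and the maximum equals $E_t$ plus a nonnegative constant. For $\theta=0$, take the play itself, any $f_{-1}$, and identity matrices for $P$ and $R$.

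Let $\theta>0$. Each strategy will remember the preceding moves, so that the inertial term can be cancelled. Take $\mathcal F=\mathbb Z_5\times I^4$. For $f=(p,i^0,i^1,i^2,i^3)$, let $f^l$ be the unit vector of $\mathbb R^{\mathbb Z_5\times I}$ indexed by $(p-l,i^l)$. Choose $i_{-4},\dots,i_{-1}\in I$ arbitrarily. Let $\varepsilon_t$ be the unit vector indexed by $(t\bmod5,i_t)$, and put $f_t=(t\bmod 5,i_t,i_{t-1},i_{t-2},i_{t-3})$.

With $\kappa=2\max|B(i,i')|+1$ and $\tilde f=(\tilde p,\tilde i^0,\dots,\tilde i^3)$, define

$$\begin{aligned}B'(f,\tilde f)&=B(i^0,\tilde i^0)+\kappa\big(\langle f^1-f^3,\tilde f^0-\tilde f^2\rangle-\langle f^0-f^2,\tilde f^1-\tilde f^3\rangle\big),\\ b'(f)&=b(i^0)-\theta B(i^0,i^1)+\kappa\big(\langle f^1-f^3,\varepsilon_{-1}+\varepsilon_{-2}\rangle-\langle f^0-f^2,\varepsilon_{-2}+\varepsilon_{-3}\rangle\big).\end{aligned}$$

By telescoping, (8) equals

$$s_t(i^0)+\theta\big(B(i^0,i_{t-1})-B(i^0,i^1)\big)+\kappa H, \tag{9}$$

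where

$$H=\langle f^1-f^3,(1+\theta)\varepsilon_{t-1}+\varepsilon_{t-2}-\theta\varepsilon_{t-3}\rangle+\langle f^2-f^0,(1+\theta)\varepsilon_{t-2}+\varepsilon_{t-3}-\theta\varepsilon_{t-4}\rangle .$$

If $p\equiv t \pmod 5$, then

$$H=(1+\theta)[i^1=i_{t-1}]+(1+\theta)[i^2=i_{t-2}]+\theta[i^3=i_{t-3}].$$

We have $H\le2$ if $p\equiv t-1$, $H\le\theta$ if $p\equiv t+1$, and $H\le0$ in the remaining cases. Thus $H=2+3\theta$ when $p,i^1,i^2,i^3$ agree with the entries of $f_t$, and $H\le2+2\theta$ otherwise. The loss $\kappa\theta$ exceeds the middle term of (9). So $f_t$ is the unique maximizer, with value $E_t+\kappa(2+3\theta)$. Put $Pe_f=e_{i^0}$ and $Re_i=\frac15\sum_pe_{(p,i,i,i,i)}$.

**Step 2.** Add three strategies $1,2,*$, on which $P$ vanishes. Let $A=B'$ on $\mathcal F\times\mathcal F$, and for $f\in\mathcal F$ put

$$A(f,1)=b'(f)-B'(f,f_{-1})+C_1,\qquad A(2,1)=C_2,\qquad A(f,2)=B'(f,f_{-1})+C_3 .$$

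Choose positive integers $C_1,C_2,C_3$, in this order, so that these entries are positive, $C_2>\max_fA(f,1)$ and $E_0+C_1+C_3>C_2$. Complete the matrix by skew-symmetry, choosing positive entries $A(\cdot,*)$ so that all rows other than $*$ have the same positive sum.

Then $Au$ is constant outside $*$ and smaller at $*$. By (6), it suffices to show that $A(X_n+\theta v_{n-1})$ has a unique largest coordinate, different from $*$.

For $n=1$ this coordinate is $2$. Let $n=t+2$ and suppose that $1,2,f_0,\dots,f_{t-1}$ have been played. The coordinates $1,2,*$ are at most $C_2$. The coordinates in $\mathcal F$ equal (8) plus $C_1+C_3+\theta C_3[t=0]$. Hence $v_n=e_{f_t}$. Multiplying $A$ by the denominator of $\theta$ gives a $\theta$-regular matrix satisfying (1).

For $w_n\equiv0$ we have $n\,g(x_n)=\max_i(AX_n)_i$, and $\theta Av_{n-1}$ is bounded. This proves (2).

Finally, each maximal block on which $i_t$ is constant contributes a bounded error to $X_n-nR\mu_n$. Since $w_n/n\to0$, (3) follows from (6). □

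## 3. The Main Results

Skew-symmetry is the obstacle to computing with a zero-sum game: a strategy that changes the score of another has its own score changed in return. A direct test of a counter would therefore disturb the strategies that update it. We avoid this by storing a counter as the lead of one copy of the spiral $\{\zeta_t\}$ over another, and by reading only the order in which the copies pass their gates.

**Theorem 1.** *From a reversible machine with $r\ge1$ counters and the initial configuration of a run $(q_k,c_k)$, one can compute a strict play $(I,B,b)$, where $I$ and $B$ depend only on the machine, with the following properties.*

1. *Some elements of $I$ are labelled by states of the machine. The labels occurring along $\{i_t\}$ are $q_1,q_2,\dots$ in this order, and the $k$th occurs at a time $\asymp k^2$.*
2. *$E_t\asymp\sqrt t$, and there are $O(\sqrt t)$ switches up to time $t$.*
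3. *There are a continuous mapping $\Psi:\mathbb R^r\to\mathbb R^I$ and an explicit integer matrix $\Lambda$, with $\Lambda\Psi(\rho)=\rho$ on $[0,1]^r$, such that $\operatorname{Cl}(\mu_t)=\Psi(\operatorname{Cl}(c_k/k))$ whenever $c_k/k$ is slowly varying.*

**Proof.** **Step 1. Slowing down.** Put $W=3(r+1)$. Replace $Q$ by $Q\times\{0,\dots,W-1\}$, with transitions $(q,l)\to(q,l+1)$ for $l<W-1$ and $(q,W-1)\to(\pi_\sigma(q),0)$. Entering $(q,0)$ changes the counters by $d(q)$, and the other states leave them unchanged.

This machine is reversible. Started at $(q_0,0)$, it has counters $c_{\lfloor s/W\rfloor}$ after $s$ steps. In Steps 2–4, the symbols $Q,d,\pi_\sigma$ refer to it.

**Step 2. The matrix.** We use $2r+2$ *clocks*: the *reader* $0$, the *counter clocks* $1,\dots,r$, the *writer* $r+1$, and the *mirror clocks* $\bar1,\dots,\bar r$. The clocks $0,\dots,r+1$ are called *active*. Each active clock $\iota$ has a permutation $\Pi_\iota$ of $\Omega=Q\times\{0,1\}^r$:

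- $\Pi_0(q,\sigma)=(\pi_\sigma(q),\mathbf 1-\sigma)$, which is a permutation by reversibility;
- $\Pi_j$ flips the bit $\sigma_j$, for $1\le j\le r$;
- $\Pi_{r+1}$ is the identity.

Form a directed graph from the vertex set $\Omega$ by adding, for each active $\iota$ and each $\omega\in\Omega$, a path through two new vertices:

$$\omega\to(\iota,1,\omega)\to(\iota,2,\omega)\to\Pi_\iota\omega .$$

For its $l$th arc, put $\eta(\iota,l,\omega)=e_{\rm head}-e_{\rm tail}$. Let $M_0(p',p)=1$ and $M_0(p,p')=-1$ for each arc $p\to p'$, with all other entries zero. Then $|\langle\eta(\iota,l,\omega),M_0e_p\rangle|\le2$ for every vertex $p$. If $p$ is the tail of the $l$th arc of the path for $(\iota,\omega)$, then

$$\langle\eta(\iota,l,\omega'),M_0e_p\rangle=[\omega'=\omega]. \tag{10}$$

Indeed, $p$ is adjacent to none of the tails involved, and only to the head belonging to $\omega$. For $l=3$, this uses the injectivity of $\Pi_\iota$.

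Take the direct sum of one plane for each clock and the space spanned by the vertices. Write $v^{(\iota)}$ for the vector $v$ in the plane of clock $\iota$. Define the skew-symmetric matrix

$$M=\Big(\bigoplus_\iota K_\iota J\Big)\oplus M_0,\qquad K_{r+1}=21(80Wr+5),\qquad K_\iota=5\ \ (\iota\ne r+1).$$

Each clock $\iota$ has a finite set of *moves*. A move has a direction $v\in V$, a vector and a bonus, as follows.

- If $\iota$ is a mirror clock or $v$ is not a gate direction, there is one move with direction $v$. Its vector is $v^{(\iota)}$ and its bonus is $-K_\iota\|v\|^2$.
- If $\iota$ is active and $v=\gamma_l$, there is one move for each $\omega\in\Omega$. Its vector is $v^{(\iota)}+\eta(\iota,l,\omega)$ and its bonus is $-K_\iota\|v\|^2$.
- The writer's moves with direction $\gamma_1$ are then modified, and called *writing moves*. For $\omega=(q,\sigma)$, we subtract $20W\sum_jd_j(q)$ from the bonus and add to the vector
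$$W\sum_{j=1}^rd_j(q)\big((\nu^+)^{(j)}-(\nu^-)^{(\bar j)}\big).$$

An element $i\in I$ is a choice of one move for each clock. Let $\xi_i$ be the sum of their vectors and $o_i$ the sum of their bonuses. Put $B(i,i')=\langle\xi_i,M\xi_{i'}\rangle$.

We number the steps of the play from a time $t_0$ and put $b(i)=o_i+\langle\xi_i,Y_{t_0}\rangle$, where $t_0$ and $Y_{t_0}$ are specified in Step 3. Then

$$s_t(i)=o_i+\langle\xi_i,Y_t\rangle,\qquad Y_{t+1}=Y_t+M\xi_{i_t}.$$

Thus the maximization separates over the clocks. We will always have

$$Y_t=\sum_\iota K_\iota(z_t^\iota)^{(\iota)}+M_0e_{p_t},$$

where $z_t^\iota\in\mathbb Z^2$ is called the *position* of clock $\iota$ and the vertex $p_t$ is called the *token*.

A move of clock $\iota$ with direction $v$ then scores $K_\iota\varphi(v,z^\iota_t)$. If it carries an arc $\eta$, it also receives the *token term* $\langle\eta,M_0e_{p_t}\rangle\in[-2,2]$. A writing move receives in addition

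$$5W\sum_jd_j(q)\,\psi_j(t),\qquad \psi_j(t)=\langle\nu^+,z_t^j\rangle-\langle\nu^-,z_t^{\bar j}\rangle-4. \tag{11}$$

**Step 3. The intended trajectory.** We say that time $t$ *encodes* the configuration $(q,c)$ if the token is $(q,\mathbf0)$ and $z^\iota_t=\zeta_{t+\lambda_\iota}$, with the *leads*

$$\lambda_{r+1}=0,\qquad\lambda_0=W,\qquad\lambda_j=W(c(j)+1)-3j,\qquad\lambda_{\bar j}=-\lambda_j. \tag{12}$$

The leads of the active clocks are distinct nonnegative multiples of $3$. For $1\le j\le r$ we have $\lambda_j\ge3$, and $\lambda_j>\lambda_0$ exactly when $c(j)>0$.

Put $k_0=W(\|c_0\|_\infty+1)$ and $t_0=G_{k_0}+3$. Choose $Y_{t_0}$ so that $t_0$ encodes the initial configuration. For $k>k_0$, *turn $k$* is the interval $G_{k-1}+3\le t<G_k+3$. By Step 1, the leads of every configuration reached in at most $k-k_0$ steps satisfy

$$|\lambda_\iota|\le k. \tag{13}$$

The *intended move* of clock $\iota$ has direction $\nu_{t+\lambda_\iota}$. When this direction offers a choice of arcs, it uses the arc leaving the token, and so carries the token to the head of that arc. We show that the intended moves perform one machine step in each turn.

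Suppose that the start of turn $k$ encodes $(q,c)$. By Lemma 5(1) and (13), the active clock $\iota$ takes the gate directions at the times $G_k-\lambda_\iota+\{0,1,2\}$. These triples are disjoint and lie in the turn, and during each of them $\Pi_\iota$ is applied to the token.

The counter clocks with $c(j)>0$ come first and produce $(q,\sigma(c))$. The reader then produces $(q',\mathbf1-\sigma(c))$, where $q'=\pi_{\sigma(c)}(q)$. The remaining counter clocks produce $(q',\mathbf0)$. At time $G_k$, the writer therefore makes the writing move for $(q',\mathbf 0)$.

This step adds $(1+Wd_j(q'))J\nu^+$ to $z^j$ and $(1-Wd_j(q'))J\nu^-$ to $z^{\bar j}$. Both $\lambda_j$ and $\lambda_j'=\lambda_j+Wd_j(q')$ lie in $[3,k]$. So these positions remain on the two straight parts of the spiral in Lemma 5(2), and they become $\zeta_{G_k+1+\lambda_j'}$ and $\zeta_{G_k+1-\lambda_j'}$. Two further steps return the token to $(q',\mathbf0)$. Hence time $G_k+3$ encodes $(q',c+d(q'))$.

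**Step 4. The intended moves are the unique maximizers.** Along the intended trajectory, Lemma 5(2) gives $\psi_j(t_0)=0$ and $\psi_j(G_k)=0$ for $k>k_0$. Each step changes $\psi_j$ by at most $16$, because $|\langle\nu^\pm,Jv\rangle|\le8$ on $V$ and $\langle\nu^\pm,J\nu^\pm\rangle=0$. Therefore the term (11) has absolute value at most $80Wr\,D(t)$. In particular, it vanishes whenever a writing move is intended.

For a clock other than the writer, an unintended direction loses at least $5$ in the term $K_\iota\varphi$, while two token terms differ by at most $4$.

For the writer, an unintended direction other than $\gamma_1$ loses at least $K_{r+1}>4$. If $\gamma_1$ is unintended, then by Lemma 5(3) it loses at least

$$(80Wr+5)(1+D(t))>4+80Wr\,D(t).$$

So every clock takes its intended direction. When there is a choice of arcs, (10) selects the intended one uniquely. By induction, $(I,B,b)$ is a strict play that follows the intended trajectory.

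**Step 5. Conclusions.** Return to the notation of the original machine. Label $i\in I$ by $q$ if it contains the writing move for $((q,0),\mathbf0)$. The $k$th label occurs at time $G_{k_0+Wk}$ and equals $q_k$. This proves (1).

The energy is $\sum_\iota K_\iota\varphi(\nu_{t+\lambda_\iota},\zeta_{t+\lambda_\iota})+O(1)\asymp\sqrt t$, and each turn contains a bounded number of switches. This proves (2).

For $\rho\in\mathbb R^r$, put $\phi_j=\rho_j/4$, $\phi_{\bar j}=-\rho_j/4$ and $\phi_0=\phi_{r+1}=0$. Let $U$ be uniformly distributed on $[0,4)$. Define $\Psi(\rho)$ as the distribution of the element of $I$ in which each clock $\iota$ takes the direction $J^{\lfloor U+\phi_\iota\rfloor}\nu^+$. The mapping $\Psi$ is Lipschitz.

For $\rho\in[0,1]^r$, the clocks $j$ and $0$ take different directions with probability $\rho_j/4$. Let row $j$ of $\Lambda$ be four times the indicator of this event. Then $\Lambda\Psi(\rho)=\rho$.

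At the start of turn $k$, the counters are $c_{k'}$ with $k'=\lfloor(k-k_0-1)/W\rfloor$. The blocks of Lemma 5(1) that meet this turn have length $4k+O(1)$. Hence, at all but a bounded number of times in the turn, clock $\iota$ takes the direction $J^{\lfloor(t-G_{k-1}+\lambda_\iota)/(4k)\rfloor}\nu^+$. By (12),

$$\sum_{t\text{ in turn }k}e_{i_t}=16k\,\Psi(Wc_{k'}/k)+O(1).$$

Moreover, $Wc_{k'}/k-c_{k'}/k'\to0$. If $c_k/k$ is slowly varying, then (7) gives $\mu_t=\Psi(c_{k'}/k')+o(1)$, uniformly for $t$ in turn $k$. Since $k'$ takes all large integer values, (3) follows. □

For $w_n\equiv0$ and a $\theta$-regular matrix, the iterates of (5) are themselves the letter frequencies of a computable word. The next theorem is a converse.

**Theorem 2.** *Let $\theta\ge0$ be rational and let $\ell\ge2$. From a program for an infinite word $\mathbf a$ over $\ell$ letters, one can compute a $\theta$-regular matrix $A$, whose size depends only on $\theta$ and $\ell$, and an integer matrix $L$ such that the sequence (5) has the following properties.*

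1. *For every schedule, $L$ maps $\operatorname{Cl}(x_n)$ homeomorphically onto $K(\mathbf a)$. In particular, $\{x_n\}$ converges if and only if the letter frequencies of $\mathbf a$ converge.*
2. *For $w_n\equiv0$, we have $g(x_n)\asymp n^{-1/2}$. For every schedule, $\operatorname{Cl}(x_n)\subset F(T)$.*

**Proof.** Apply Theorem 1 to the machine of Lemma 4, and then apply Lemma 6. For every schedule we obtain

$$\operatorname{Cl}(x_n)=R\,\Psi\big(K(\mathbf a)\times\{0\}\big).$$

Let $L$ consist of the first $\ell$ rows of $\Lambda P$. Then $LR\Psi(\rho,0)=\rho$ on $K(\mathbf a)$, which proves (1).

The rate follows from Theorem 1(2) and Lemma 6(2). The inclusion follows from the rate, because the cluster set does not depend on the schedule. □

A set is $\Pi^0_3$ if it has a definition of the form $\forall\exists\forall$ over a decidable relation. It is $\Pi^0_3$-*complete* if, in addition, every such set reduces computably to it. A $\Pi^0_3$-complete set is undecidable even with an oracle for the halting problem [19].

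**Corollary 1.** *Let $\theta\ge0$ be rational, and consider (5) with $w_n\equiv0$.*

1. *For some fixed $m$, the set of integer skew-symmetric $m\times m$ matrices for which no tie occurs and $\{x_n\}$ converges is $\Pi^0_3$-complete. The reduction produces only $\theta$-regular matrices.*
2. *A number $\rho\in[0,1]$ is the limit of a computable sequence of rationals if and only if there are a $\theta$-regular matrix and an integer vector $a$ such that $x_n\to x^*$ and $\langle a,x^*\rangle=\rho$.*

**Proof.** Let $\{\rho_s\}$ be a computable sequence of rationals in $[0,1]$. Form a word over $\{1,2\}$ from consecutive blocks. The first has length $1$, and block $s\ge2$ is $s$ times as long as all earlier blocks together. Among the first $l$ letters of block $s$, exactly $\lfloor l\rho_s\rfloor$ are equal to $1$.

At the end of block $s$, the frequency of the letter $1$ is $\rho_s+O(1/s)$. Inside that block, it is within $O(1/s)$ of the segment between $\rho_{s-1}$ and $\rho_s$. Thus the frequency converges exactly when $\{\rho_s\}$ does, and then to the same limit. Theorem 2 gives the "only if" part of (2). The converse holds because $\{x_n\}$ is a computable sequence of rational vectors.

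The set in (1) is $\Pi^0_3$ by the Cauchy criterion. For hardness, consider a statement $\forall j\ge1\,\exists y\,\forall z\ \mathcal R(j,y,z)$ with $\mathcal R$ decidable. Keep a candidate $y_j$, initially $0$, for each $j$. At stage $s$, for each $j\le s$ whose candidate is refuted by some $z\le s$, increment $y_j$ and print $1/j$. End the stage by printing $0$.

The printed sequence converges exactly when every $1/j$ is printed finitely often, that is, when the statement is true. Apply the preceding construction to this sequence. □

**Remark 1.** The cluster points in Theorem 2 can be made to have distinct payoff vectors. Before adding $*$ in Lemma 6, add a strategy $\hat f$ for each existing strategy $f$. Put $A(f',\hat f)=1+[f'=f]$ for all existing $f'$, with zero payoffs among the new strategies. These are never played, and $(Ax)_{\hat f}=-1-x_f$ at every cluster point $x$.

We now turn to the rate.

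**Theorem 3.** *Let $\theta\ge0$ be rational, let $w_n\equiv0$, and let $(I_0,B_0,b_0)$ be a strict play with positive energy $E^0_t$. From any program one can compute a $\theta$-regular matrix, of a size independent of the program, for which the sequence (5) satisfies*

$$g(x_n)\asymp\begin{cases}n^{-1/2}&\text{if the program does not halt,}\\ n^{-1/2}+E^0_n/n&\text{if the program halts.}\end{cases}$$

*In particular, for some fixed $m$, no algorithm distinguishes the $\theta$-regular $m\times m$ matrices with $g(x_n)=O(n^{-1/2})$ from those with $g(x_n)=\Omega(n^{-1/3})$.*

**Proof.** Apply Lemma 3 and Theorem 1 to the machine of Lemma 2(1). This gives a strict play $(I,B,b)$. Put $\chi(i)=[\,i\text{ has label }q^\dagger\,]$. Then $\chi(i_t)=1$ for exactly one $t$ if the program halts, and for no $t$ otherwise.

Adding a constant to $b_0$, we may assume that $0<b_0(j)<C$ for all $j\in I_0$ and some integer $C$. Adjoin an idle strategy $\circ$ to $I_0$, extend $B_0$ and $b_0$ by zero, and put $\chi_0(j)=[j\ne\circ]$. On $I\times(I_0\cup\{\circ\})$, define

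$$\begin{aligned}\tilde B\big((i,j),(i',j')\big)&=B(i,i')+B_0(j,j')+C\big(\chi_0(j)\chi(i')-\chi(i)\chi_0(j')\big),\\ \tilde b(i,j)&=b(i)+b_0(j)-C\chi_0(j).\end{aligned}$$

The matrix $\tilde B$ is skew-symmetric, and every score is a function of $i$ plus a function of $j$.

Up to and including the first time $t_1$ with $\chi(i_{t_1})=1$, the first component follows $(I,B,b)$ and the second component is uniquely $\circ$. If there is no such time, the energy is $E_t\asymp\sqrt t$.

Otherwise, the step at time $t_1$ raises the scores on $I_0$ to $b_0$. The second component then follows $(I_0,B_0,b_0)$, and it never returns to $\circ$ because its energy stays positive. Its only effect on the first component is to lower the scores of strategies with $\chi(i)=1$, which are never needed again. Hence the first component is undisturbed. The play is strict, with energy

$$E_t+E^0_{t-t_1-1}=E_t+E^0_t+O(1).$$

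Lemma 6 now gives the first assertion. For the second, take the play of Lemma 1. □

**Remark 2.** The games above are large and depend on exact relations among their payoffs. We make no claim about generic games, other weights for the responses, or other anchors, and we do not determine which exponents of decay can occur.

## 4. Applications

We give consequences for a projection-free method for variational inequalities and for learning in two-player games.

### 4.1. The Variational Inequality Problem

For a skew-symmetric matrix $A$, the operator $-A$ is monotone and Lipschitz. Its *variational inequality problem* **(VIP)** reads:

$$\text{Find } x^*\in\Delta\text{ with }\langle -Ax^*,y-x^*\rangle\ge0\text{ for all }y\in\Delta. \tag{14}$$

The solution set is the polytope $\Gamma=F(T)$. The Frank–Wolfe method for (14) with steps $1/(n+1)$ is exactly (4).

Hough [20] proved that, for monotone $C^1$ operators on compact convex subsets of Euclidean space, the Frank–Wolfe iterates with vanishing nonsummable steps approach the solution set. The distance to an individual solution can behave very differently.

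**Theorem 4.** *There is an integer skew-symmetric matrix for which the Frank–Wolfe iterates (4), started at $e_1$, are uniquely determined, satisfy $\operatorname{dist}(x_n,\Gamma)=O(n^{-1/2})$, and converge to a noncomputable point $x^*\in\Gamma$. No computable function $N$ has the property that $\|x_n-x^*\|\le1/j$ for all $j\ge1$ and $n\ge N(j)$.*

**Proof.** Following Specker [21], let $\rho=\sum4^{-e-1}$, where $e\ge0$ ranges over the codes of halting programs. This number is the limit of a computable sequence of rationals, but it is not computable.

The construction in Corollary 1(2), with $\theta=0$, gives $x_n\to x^*$ and $\langle a,x^*\rangle=\rho$ for an integer vector $a$. So $x^*$ is not computable, and the function $N$ cannot exist. Hoffman's bound [22] gives a constant $C$ with $\operatorname{dist}(x,\Gamma)\le Cg(x)$ on $\Delta$. The rate now follows from Theorem 2(2). □

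By contrast, the point selected by a projection-based viscosity method with anchor $u$ is $P_\Gamma u$, which has rational coordinates.

### 4.2. Game Theory

Consider two players with strategy set $\Delta$ and pay-offs $p_1(x,y)=\langle x,Ay\rangle=-p_2(x,y)$. Both start with the first pure strategy. Thereafter, they simultaneously choose best responses to the opponent's past moves, counting the latest move $1+\theta$ times.

Since $p_2(x,y)=\langle y,Ax\rangle$, both players have the best-response mapping $T$. If $A$ is $\theta$-regular, both therefore follow (5) with $w_n\equiv0$, and the duality gap is $2g(x_n)$.

**Theorem 5.** *Fix a rational $\theta\ge0$. For two-player zero-sum games with integer pay-offs, each of the following questions is undecidable, even under the promise that no tie occurs after the first move:*

1. *whether a given pure strategy is ever played;*
2. *whether the empirical strategies converge to a Nash equilibrium;*
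3. *whether the duality gap is $O(n^{-1/2})$.*

*Moreover, for every sound, recursively axiomatized theory of arithmetic, there is such a game whose duality gap is $O(n^{-1/2})$ although the theory does not prove this.*

**Proof.** By Theorem 1(1) and Lemma 6(1), a program halts exactly when some member of a known finite set of strategies is played. This proves (1). Assertions (2) and (3) follow from Corollary 1 and Theorem 3.

Suppose that a sound, recursively axiomatized theory proved Karlin's rate for every game of Theorem 3, built from the play of Lemma 1, that has this rate. Enumerating its proofs would then enumerate exactly the programs that do not halt, which is impossible. □

## References

1. Phairatchatniyom, P.; Kumam, P.; Cho, Y.J.; Jirakitpuwapat, W.; Sitthithakerngkiet, K. The modified inertial iterative algorithm for solving split variational inclusion problem for multi-valued quasi nonexpansive mappings with some applications. *Mathematics* **2019**, *7*, 560.
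2. Shehu, Y.; Agbebaku, D. On split inclusion problem and fixed point problem for multi-valued mappings. *Comput. Appl. Math.* **2018**, *37*, 1807–1824.
3. Brown, G.W. Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*; Wiley: New York, NY, USA, 1951; pp. 374–376.
4. Robinson, J. An iterative method of solving a game. *Ann. Math.* **1951**, *54*, 296–301.
5. Shapiro, H.N. Note on a computation method in the theory of games. *Commun. Pure Appl. Math.* **1958**, *11*, 587–593.
6. Karlin, S. *Mathematical Methods and Theory in Games, Programming, and Economics*; Addison-Wesley: Reading, MA, USA, 1959.
7. Daskalakis, C.; Pan, Q. A counter-example to Karlin's strong conjecture for fictitious play. In *Proceedings of FOCS*, 2014; pp. 11–20.
8. Abernethy, J.; Lai, K.A.; Wibisono, A. Fast convergence of fictitious play for diagonal payoff matrices. In *Proceedings of SODA*, 2021; pp. 1387–1404.
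9. Wang, Y. Tie-breaking agnostic lower bound for fictitious play. *arXiv* **2025**, arXiv:2507.09902.
10. Abernethy, J.; Lazarsfeld, J.; Wibisono, A. Arbitrarily slow polynomial convergence of fictitious play. *arXiv* **2026**, arXiv:2610.08768.
11. Moon, J. Zero-sum fictitious play cannot converge to a point. *arXiv* **2026**, arXiv:2604.07544.
12. Lazarsfeld, J.; Piliouras, G.; Sim, R.; Skoulakis, S. Optimism without regularization: Constant regret in zero-sum games. *arXiv* **2025**, arXiv:2506.16736.
13. Andrade, G.P.; Frongillo, R.; Piliouras, G. No-regret learning in games is Turing complete. In *Proceedings of the ACM Conference on Economics and Computation*, 2023.
14. Neumann, E. Computational problems in metric fixed point theory and their Weihrauch degrees. *Log. Methods Comput. Sci.* **2015**, *11*(4).
15. Bennett, C.H. Logical reversibility of computation. *IBM J. Res. Dev.* **1973**, *17*, 525–532.
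16. Morita, K. Universality of a reversible two-counter machine. *Theor. Comput. Sci.* **1996**, *168*, 303–320.
17. Henzinger, T.A.; Kopke, P.W.; Puri, A.; Varaiya, P. What's decidable about hybrid automata? *J. Comput. Syst. Sci.* **1998**, *57*, 94–124.
18. Minsky, M.L. *Computation: Finite and Infinite Machines*; Prentice-Hall: Englewood Cliffs, NJ, USA, 1967.
19. Soare, R.I. *Recursively Enumerable Sets and Degrees*; Springer: Berlin, Germany, 1987.
20. Hough, M. Convergence of the Frank–Wolfe algorithm for monotone variational inequalities. *arXiv* **2026**, arXiv:2603.12104.
21. Specker, E. Nicht konstruktiv beweisbare Sätze der Analysis. *J. Symb. Log.* **1949**, *14*, 145–158.
22. Hoffman, A.J. On approximate solutions of systems of linear inequalities. *J. Res. Natl. Bur. Stand.* **1952**, *49*, 263–265.
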